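\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\allowdisplaybreaks[4]

\begin{document}
\title{On the Hardness of Judging Greedy Optimality for Standard Reward Functions: A Dichotomy for Restless Bandits with Identical Two-State Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the restless bandit in which a user senses $k$ out of $n$ identical, positively correlated two-state channels and earns a standard reward, that is, a symmetric, affine and monotone one. Liu, Wang and Chen gave a closed-form sufficient condition for the greedy policy to be optimal, in terms of the ratio between the smallest and the largest slope of the reward. We determine how far such tests can be pushed. For every fixed channel law, discount factor and horizon there is an explicit critical ratio. At or above it the greedy policy is always optimal. If the ratio is allowed to fall below it by any fixed amount, then deciding whether the greedy policy is optimal is coNP-hard (coNP-complete for a finite horizon), and finding an optimal action is NP-hard. Hence, unless $\mathrm{P}=\mathrm{NP}$, no efficiently checkable condition is both necessary and sufficient, and no efficiently computable policy is optimal over a wider range of ratios than the greedy one. We also prove NP-hardness for the cognitive radio problem of finding at least one idle channel.
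\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider $n$ channels that evolve as independent copies of one two-state Markov chain with transition probabilities $p_{11}>p_{01}$. In every slot a user senses $k$ of them and is paid according to how many turn out to be good. This is a restless multi-armed bandit. Work on this model commonly motivates the greedy policy by the PSPACE-hardness of restless bandits~\cite{PT99}. That theorem, however, concerns arms whose dynamics are designed by the reduction, and it does not apply here. Our arms are identical, they are totally ordered by one number each, and the one-slot problem is solved by sorting.

The literature has followed two directions; see~\cite{NM23} for a survey. One gives up exact optimality and develops approximation algorithms~\cite{GMS10} and index policies~\cite{LZ10}. The other, which concerns us, asks when the greedy policy is exactly optimal. This is the case for $k=1$~\cite{ALJZK09} and for linear rewards~\cite{AL09}, but not always when the user needs just one good channel~\cite{WC11}. Liu, Wang and Chen~\cite{LWC11} introduced standard reward functions to explain the difference. With $\rho$ denoting the ratio of the smallest to the largest slope of the reward and $\beta$ the discount factor, their sufficient condition is
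\begin{equation}
\label{eq:lwc}
\rho\ \ge\ \beta\bigl(1-(1-p_{11})^{n-k-1}\bigr).
\end{equation}
Later work, specialized to identical channels and perfect sensing, gives the conditions $\rho\ge\beta(1-p_{01})$~\cite{WCLA12a} and, for horizon $T$, $\rho\ge\sum_{t=1}^{T-1}\beta^t(p_{11}-p_{01})^t$~\cite{WCLA12b}. Conditions of the same kind, and a further counterexample, are given in~\cite{LLA13} for a user who can access only some of the sensed channels.

The appeal of~\eqref{eq:lwc} is that it certifies the greedy policy without solving the dynamic program. One may hope to refine it into an exact test, or to go beyond it with a somewhat more elaborate policy. The known counterexamples exclude neither. We exclude both, unless $\mathrm{P}=\mathrm{NP}$. Our contributions are as follows.
\begin{itemize}
\item For every fixed $p_{01},p_{11},\beta,T$ we prove a dichotomy at an explicit ratio $\rho^*$. For $\rho<\rho^*$, judging the optimality of the greedy policy is coNP-hard, and finding an optimal action is NP-hard even for concave rewards. This is our main result. The complementary statement, that the greedy policy is optimal for $\rho\ge\rho^*$, comes from tightening the exchange argument of~\cite{AL09,LWC11}. We know of no earlier hardness result for identical two-state channels.
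\item Without any complexity assumption, we show that below $\rho^*$ the optimal action can change $2^{\Omega(n^{1/6})}$ times as the belief of a single channel varies.
\item We prove that the first application of~\cite{LWC11}, also studied in~\cite{WC11,LLA13}, is NP-hard. Here both the reward and the channel law are fixed.
\end{itemize}
Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:standard} collects properties of standard rewards. The dichotomy is proved in Section~\ref{sec:hardness}. Section~\ref{sec:app} treats two applications, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:model}
Each channel is good (state 1) or bad (state 0), and moves from state $i$ to state 1 with probability $p_{i1}$, where $0<p_{01}<p_{11}<1$. Put
\[
\lambda=p_{11}-p_{01},\qquad \tau(x)=p_{01}+\lambda x,
\]
and let $\bar\omega=p_{01}/(1-\lambda)$ be the fixed point of $\tau$. In slot $t$ the user senses $k<n$ channels. The belief $\omega_i(t)$ is the probability that channel $i$ is good given the past, and the channel states are independent given the past. The next belief is $p_{11}$ for a channel sensed good, $p_{01}$ for a channel sensed bad, and $\tau(\omega_i(t))$ for an unsensed channel. As in~\cite{LWC11}, the initial beliefs lie in $[p_{01},p_{11}]$.

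Let $N_t$ be the number of channels sensed good in slot $t$. Given a nondecreasing function $f$ on $\{0,\dots,k\}$, the user maximizes
\begin{equation}
\label{eq:objective}
\E\Bigl[\sum_{t=1}^{T}\beta^{t-1}f(N_t)\Bigr].
\end{equation}
Here $0<\beta\le1$ and $2\le T\le\infty$, with $\beta<1$ if $T=\infty$. The greedy policy always senses $k$ channels of largest belief. We call it optimal if it maximizes~\eqref{eq:objective} from the given initial beliefs.

The horizon $T$ and the rational numbers $p_{01},p_{11},\beta$ and $\rho\in[0,1]$ are \emph{fixed}, and constants in asymptotic notation may depend on them. The input is the following.

\begin{definition}
A $\rho$-instance consists of an integer $k$, a list of $n>k$ rational initial beliefs, and rational numbers $f(0),\dots,f(k)$ with $\rho\le f(j+1)-f(j)\le1$ for $0\le j<k$. Numbers are written in binary.
\end{definition}

Our reductions start from \textsc{Partition}, which is NP-complete~\cite{Karp72}: given positive integers $a_1,\dots,a_m$ with an even sum $\Sigma$, is there a set $A\subseteq[m]=\{1,\dots,m\}$ whose sum $a(A)=\sum_{i\in A}a_i$ equals $\Sigma/2$? We put
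\begin{equation}
\label{eq:phi}
\Phi(A)=a(A)\bigl(\Sigma-a(A)\bigr)=\Sigma^2/4-\bigl(a(A)-\Sigma/2\bigr)^2.
\end{equation}
This integer equals $\Sigma^2/4$ if $A$ is a solution and is at most $\Sigma^2/4-1$ otherwise. Finally, $x[j]$ denotes a list of $j$ copies of $x$, and $\tau$ acts on lists entry by entry.

\section{Standard Reward Function}
\label{sec:standard}
\subsection{Properties of the Immediate Reward}
A function $F$ of the $k$ sensed beliefs is \emph{standard}~\cite{LWC11} if it is symmetric, affine in each variable and nondecreasing. Expanding in each variable gives $F(x_1,\dots,x_k)=\E f(N)$, where $f(j)=F(1[j],0[k-j])$ and $N$ is a sum of independent Bernoulli variables with means $x_i$. Conversely, every nondecreasing $f$ defines a standard $F$. Each partial derivative of $F$ is an average of the increments $f(j+1)-f(j)$, so the extreme slopes $F'_{min}$ and $F'_{max}$ over $[0,1]^k$ are the extreme increments. Up to scaling, the $\rho$-instances are therefore the standard rewards with $F'_{min}\ge\rho F'_{max}$.

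Let $e_l$ be the $l$th elementary symmetric polynomial. For $w\in[0,1]$ we use the classical Krawtchouk polynomials
\[
K_l(j)=e_l\bigl((1-w)[j],(-w)[k-j]\bigr)=\sum_{i}\binom ji\binom{k-j}{l-i}(1-w)^i(-w)^{l-i}.
\]
Note that $K_1(j)=j-kw$, that $K_2(j)-\binom j2$ is affine in $j$, and that $|K_l(j)|\le k^l$ for $0\le j\le k$.

\begin{lemma}
\label{lem:moments}
If $N$ is a sum of independent Bernoulli variables $S_1,\dots,S_k$ with means $w+x_i$, then
\[
\E K_l(N)=e_l(x),\qquad \E\binom N2=\binom k2w^2+(k-1)w\,e_1(x)+e_2(x).
\]
\end{lemma}
\begin{proof}
We have $K_l(N)=e_l(S_1-w,\dots,S_k-w)$ and $\binom N2=e_2(S_1,\dots,S_k)$. Both are affine in each $S_i$, so taking expectations replaces $S_i$ by $w+x_i$.
\end{proof}

\subsection{Properties of the Accumulated Reward}
Following~\cite{AL09,LWC11}, we evaluate the policy that senses the first $k$ channels of a list, moves the good ones to the front and moves the bad ones to the back. Its value over $h$ slots is given by $W_0=0$ and
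\begin{equation}
\label{eq:W}
W_h(z)=F(z_1,\dots,z_k)+\beta\,\E\, W_{h-1}\bigl(p_{11}[N],\tau(z_{k+1},\dots,z_n),p_{01}[k-N]\bigr),
\end{equation}
where $z\in[0,1]^n$ and $N$ counts the good channels among the first $k$. For $\beta<1$ let $W_\infty=\lim_h W_h$. By induction, $W_h$ is affine in each variable and symmetric in the first $k$. If $z_{k+1}\ge\dots\ge z_n$, then $W_h(z)$ is the value of sensing the first $k$ channels and being greedy afterwards.

Let $D_h^i(z)$ be the value of $W_h$ with $(z_i,z_{i+1})$ replaced by $(1,0)$, minus its value with them replaced by $(0,1)$. Since $W_h$ is affine in each variable,
\begin{equation}
\label{eq:swap}
W_h(\dots,z_i,z_{i+1},\dots)-W_h(\dots,z_{i+1},z_i,\dots)=(z_i-z_{i+1})D_h^i(z).
\end{equation}
For $0<\theta\le1$ and $1\le h\le\infty$ define
\begin{equation}
\label{eq:r}
r_h(\theta)=\theta\sum_{t=1}^{h-1}(\beta\lambda)^t\prod_{s=1}^{t-1}\bigl(1-\tau^s(\theta)\bigr),
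\end{equation}
where $\tau^s$ is the $s$th iterate of $\tau$.

\begin{lemma}
\label{lem:r}
The quantity $r_h(\theta)$ is strictly increasing in $h$, and strictly increasing in $\theta$ when $h\ge2$. It is less than $\beta(1-p_{01})$, and it is Lipschitz in $\theta$ uniformly in $h$.
\end{lemma}
\begin{proof}
The $t$th term of~\eqref{eq:r} is positive and has Lipschitz constant at most $t\lambda^t$. This proves the first and last claims. With $\theta'=\tau(\theta)$, we have $r_1=0$ and, for $h\ge2$,
\begin{equation}
\label{eq:rrec}
r_h(\theta)=\beta\Bigl(1-\frac{p_{01}}{\theta'}\Bigr)\bigl[\theta'+(1-\theta')r_{h-1}(\theta')\bigr].
\end{equation}
If $r_{h-1}$ is nondecreasing with values in $[0,1]$, then the bracket is nondecreasing in $\theta$ with values in $(0,1]$. The factor before it is positive, strictly increasing and less than $\beta(1-p_{01})$. The other claims follow by induction for finite $h$. For $h=\infty$, pass to the limit and apply~\eqref{eq:rrec} once more.
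\end{proof}

\begin{lemma}
\label{lem:exchange}
Let $\bar\omega\le\theta\le p_{11}$ and $r_h(\theta)\le F'_{min}\le F'_{max}\le1$. Suppose that $z_j\le\theta$ for every $j>k$ with $j\notin\{i,i+1\}$. Then $D_h^i(z)\ge0$. If $i=k$, then moreover $D_h^k(z)\ge F'_{min}-r_h(\theta)$.
\end{lemma}
The proof is in Appendix~\ref{app:exchange}.

\begin{lemma}
\label{lem:greedy}
If the increments of $f$ lie in $[r_h(p_{11}),1]$, the greedy policy is optimal over $h$ slots from every belief vector in $[p_{01},p_{11}]^n$.
\end{lemma}
\begin{proof}
Let $h$ be finite. By induction the greedy policy is optimal after the first slot, so the value of any first action is $W_h(z)$ for some arrangement $z$ of the beliefs. Sort $z$ into decreasing order by swapping adjacent entries that are out of order. By~\eqref{eq:swap} and Lemma~\ref{lem:exchange} with $\theta=p_{11}$, no swap decreases $W_h$, and the final value is that of the greedy policy. The case $h=\infty$ follows by taking limits.
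\end{proof}

\section{Hardness of Judging the Greedy Policy for Standard Reward Functions}
\label{sec:hardness}
We state the dichotomy first, and derive it from two further lemmas. The critical ratio is
\[
\rho^*=r_T(p_{11})=p_{11}\sum_{t=1}^{T-1}(\beta\lambda)^t\prod_{s=1}^{t-1}\bigl(1-\tau^s(p_{11})\bigr).
\]
By~\eqref{eq:r} and Lemma~\ref{lem:r},
\begin{equation}
\label{eq:sandwich}
\beta\lambda p_{11}\le\rho^*<\beta(1-p_{01}).
\end{equation}

\begin{theorem}
\label{thm:main}
Fix $p_{01},p_{11},\beta,T$ and $\rho$.
\begin{enumerate}
\item[(a)] If $\rho\ge\rho^*$, the greedy policy is optimal on every $\rho$-instance.
\item[(b)] If $\rho<\rho^*$, deciding whether the greedy policy is optimal on a given $\rho$-instance is coNP-hard. It is coNP-complete if $T<\infty$.
\item[(c)] If $\rho<\rho^*$, finding an optimal first action for a given $\rho$-instance is NP-hard, even when $f$ is concave.
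\end{enumerate}
\end{theorem}

The first lemma says that, just below the critical ratio, only the first decision is in doubt.

\begin{lemma}
\label{lem:late}
There is a constant $\zeta>0$ such that, if the increments of $f$ lie in $[\rho^*-\zeta/k,1]$, then the greedy policy is optimal from slot 2 onwards, whatever happened in slot 1.
\end{lemma}

The second lemma turns that decision into \textsc{Partition}.

\begin{lemma}
\label{lem:encode}
Let $\rho<\rho^*$ and let $L$ be a sufficiently large integer. Let $a_1,\dots,a_m$ be positive integers with $2\le m\le L$ and sum $\Sigma\le2^L$, and let $\Gamma\in\{0,\Sigma^2/4-1/2\}$. In time polynomial in $L$ one can construct a $\rho$-instance with $k=L^6$ and the following properties.
\begin{enumerate}
\item[(i)] There are $m$ item channels. The remaining channels have a common, smaller belief, and there are $kT$ of them if $T<\infty$ and $k^2$ otherwise.
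\item[(ii)] The greedy policy is optimal from slot 2 onwards.
\item[(iii)] Let $Q(A)$ be the value of sensing exactly the items in $A\subseteq[m]$ in slot 1, together with $k-|A|$ other channels, and being greedy afterwards. There are $C$ and $C'>0$, independent of $A$, such that
\[
\Bigl|\frac{Q(A)-C}{C'}-\Phi(A)-\Gamma\cdot\mathbf 1\{A=[m]\}\Bigr|<\frac14.
\]
\item[(iv)] If $\Gamma=0$, then $f$ is concave, and $a_i$ affects only the belief of item $i$.
\end{enumerate}
\end{lemma}

\begin{remark}
For large $k$, the count $N_1$ and the later counts concentrate in disjoint ranges, so a single $f$ can act as two unrelated rewards. We choose them so that, to first order, it does not matter whether an item is first sensed in slot 1 or in slot 2. A slight concavity then favors splitting the items evenly between the two slots. A Krawtchouk polynomial of degree $m$ adds a bonus to the greedy action and to no other.
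\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:late}]
For finite $T$, take $\zeta=\rho^*-r_{T-1}(p_{11})$ and apply Lemma~\ref{lem:greedy}.

Let $T=\infty$. Put $\theta=\tau(p_{11})$, $c=(p_{11}-\theta)(\rho^*-r_\infty(\theta))>0$ and $\zeta=(1-\beta)c$. From slot 2 onwards, under every policy, at most $k$ beliefs equal $p_{11}$ and all others are at most $\theta$. Let $z$ be any arrangement of such a vector and $z^\downarrow$ its decreasing arrangement. It suffices to show $W_\infty(z)\le W_\infty(z^\downarrow)$. The value of the greedy policy is then a bounded solution of the optimality equation on an invariant set of states, and hence is the optimal value there.

Sort $z$ by adjacent swaps as before. Entries equal to $p_{11}$ only move to the left. If they all start in the first $k$ positions, Lemma~\ref{lem:exchange} applies to every swap with our $\theta$, because $\rho^*-\zeta\ge r_\infty(\theta)$. The inequality follows.

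Otherwise, let $f^\circ$ be obtained from $f$ by keeping $f(0)$ and raising every increment below $\rho^*$ to $\rho^*$. Then $0\le f^\circ-f\le\zeta$, so the corresponding values satisfy $0\le W^\circ_\infty-W_\infty\le c$. No swap decreases $W^\circ_\infty$, by Lemma~\ref{lem:exchange} with $p_{11}$ in place of $\theta$. One of the swaps moves the last copy of $p_{11}$ from position $k+1$ to position $k$. At that moment the displaced entry and all entries after position $k+1$ are at most $\theta$. By~\eqref{eq:swap} and Lemma~\ref{lem:exchange}, this swap gains at least $c$. Hence $W_\infty(z)\le W^\circ_\infty(z)\le W^\circ_\infty(z^\downarrow)-c\le W_\infty(z^\downarrow)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Set
\[
k=L^6,\qquad \eta=2^{-L^3},\qquad \epsilon=2^{-L}k^{-2},\qquad w=p_{11}-k^{-2},\qquad \delta_i=\epsilon a_i.
\]
Let $H=T$ if $T$ is finite and $H=k$ otherwise. Item $i$ has belief $w+\delta_i\le p_{11}$, and there are $kH$ \emph{background} channels of belief $w$. This gives (i).

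A background channel that has never been sensed is called \emph{fresh}. Its belief in slot $t$ is $w_t=\tau^{t-1}(w)$, which decreases in $t$ because $w>\bar\omega$ for large $L$. Put $d_t=p_{11}-w_{t+1}=\lambda(1-w_t)$. For $A\subseteq[m]$ write $B=[m]\setminus A$, and let $s_A$ and $u_A$ be the values of $e_1$ and $e_2$ at $(\delta_i)_{i\in A}$. We write $X\doteq Y$ if $X-Y$ is a quantity independent of $A$ plus an error of absolute value at most $2^{-\Omega(k)}$.

We study the policy that defines $Q(A)$. Its trajectory does not depend on $f$, which is chosen in Step 4.

\emph{Step 1: the trajectory.}
A channel last sensed bad in slot $s$ has belief $\tau^{t-s}(0)<\tau^{t-s}(w_s)=w_t$ in slot $t>s$. Fresh channels do not run out in the first $H$ slots, so such a channel is not sensed again in that period.

Let $\mathcal E$ be the event $N_1\le k-m$. On $\mathcal E$, the policy senses in slot 2 the $N_1$ good channels, all items of $B$, and fresh channels. In slot $t+1$, for $2\le t<H$, it senses the $N_t$ good channels and $k-N_t$ fresh ones.

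Let $q=1-p_{11}$ and $j_0=\lfloor k(p_{11}-\lambda q^2/4)\rfloor$. We claim that, with probability $1-2^{-\Omega(k)}$,
\begin{equation}
\label{eq:typical}
j_0\le N_1\le k(1-q/2)\qquad\text{and}\qquad N_t\le j_0\quad(2\le t\le H).
\end{equation}
We use Hoeffding's inequality~\cite{Hoeffding63}: a sum of $k$ independent Bernoulli variables deviates from its mean by $xk$ or more with probability at most $2e^{-2x^2k}$. Since $\E N_1=kp_{11}+O(1)$, this gives the bounds on $N_1$, and they imply $\mathcal E$. On $\mathcal E$, if $N_t\le k(1-q/2)$, the conditional mean of $N_{t+1}$ is at most
\[
p_{11}N_t+w_2(k-N_t)+1=kp_{11}-d_1(k-N_t)+1\le k(p_{11}-\lambda q^2/2)+1,
\]
because $d_1\ge\lambda q$. So $N_{t+1}\le j_0\le k(1-q/2)$ except with conditional probability $2^{-\Omega(k)}$. A union bound over $t<H$ proves the claim.

\emph{Step 2: slots $2$ to $H$.}
The reward below $j_0$ will be $g(j)=j-\eta\binom j2$. Write $\E_t$ for expectation given the first $t$ slots. On $\mathcal E$, for $2\le t<H$, Lemma~\ref{lem:moments} gives
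\begin{align*}
\E_tN_{t+1}&=kw_{t+1}+d_tN_t,\\
\E_t\binom{N_{t+1}}2&=\binom k2w_{t+1}^2+(k-1)w_{t+1}d_tN_t+d_t^2\binom{N_t}2.
\end{align*}
Iterating these identities, we obtain on $\mathcal E$
\begin{equation}
\label{eq:future}
\E_2\sum_{t=2}^H\beta^{t-1}g(N_t)=c_0+c_1N_2-\eta\kappa\binom{N_2}2,
\end{equation}
where $c_0,c_1,\kappa$ depend only on $L$. Since $d_t\le\lambda<1$ and $\sum_{t\le H}\beta^{t-1}=O(1)$, we have $c_0=O(k)$ and
\[
\kappa=\sum_{t=2}^H\beta^{t-1}\prod_{s=2}^{t-1}d_s^2=\Theta(1),\qquad
c_1=\sum_{t=2}^H\beta^{t-1}\prod_{s=2}^{t-1}d_s+O(\eta k).
\]
In particular, $\lambda wc_1=r_H(w)+O(\eta k)$.

\emph{Step 3: dependence on $A$.}
On $\mathcal E$, the beliefs sensed in slot 2 exceed $w_2$ by $d_1$ for the $N_1$ good channels, by $\lambda\delta_i$ for $i\in B$, and by $0$ for the rest. Hence, on $\mathcal E$,
\begin{align*}
\E_1N_2&=kw_2+d_1N_1+\lambda s_B,\\
\E_1\binom{N_2}2&=\binom k2w_2^2+(k-1)w_2(d_1N_1+\lambda s_B)
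+d_1^2\binom{N_1}2+\lambda d_1N_1s_B+\lambda^2u_B.
\end{align*}
The right sides are $O(k^2)$ for every value of $N_1$, so we may average them over all outcomes at the cost of an error $2^{-\Omega(k)}$. By Lemma~\ref{lem:moments},
\[
\E N_1=kw+s_A,\qquad \E\binom{N_1}2=\binom k2w^2+(k-1)ws_A+u_A.
\]
The sums $s_A+s_B$ and $u_A+u_B+s_As_B$ do not depend on $A$, and $\lambda-d_1=\lambda w$. Therefore
\[
\E[\mathbf 1_{\mathcal E}N_2]\doteq-\lambda ws_A,\qquad
\E\Bigl[\mathbf 1_{\mathcal E}\binom{N_2}2\Bigr]\doteq bs_A-(\lambda^2-d_1^2)u_A-\lambda^2ws_As_B,
\]
where $b=(k-1)w(d_1^2-\lambda w_2)-k\lambda d_1w$. Substituting in~\eqref{eq:future} yields
\begin{equation}
\label{eq:later}
\E\Bigl[\mathbf 1_{\mathcal E}\sum_{t=2}^H\beta^{t-1}g(N_t)\Bigr]\doteq-\alpha s_A+\mu u_A+\sigma s_As_B,
\end{equation}
with
\[
\alpha=\lambda wc_1+\eta\kappa b,\qquad \mu=\eta\kappa(\lambda^2-d_1^2)>0,\qquad \sigma=\eta\kappa\lambda^2w>0.
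\]

\emph{Step 4: the reward.}
Let $\gamma=\sigma\epsilon^2\Gamma/(\delta_1\cdots\delta_m)$ and
\[
\hat g(j)=\alpha K_1(j)-\mu K_2(j)+\gamma K_m(j),\qquad
f(j)=\begin{cases}g(j),&j\le j_0,\\ g(j_0)+\hat g(j)-\hat g(j_0),&j\ge j_0.\end{cases}
\]
The polynomial $e_m$ vanishes when fewer than $m$ of its arguments are nonzero. So Lemma~\ref{lem:moments} gives the exact identity
\begin{equation}
\label{eq:first}
\E\hat g(N_1)=\alpha s_A-\mu u_A+\sigma\epsilon^2\Gamma\cdot\mathbf 1\{A=[m]\}.
\end{equation}

The increments of $g$ lie in $[1-\eta k,1]$. Since $\epsilon^2\Gamma\le1$ and $\delta_i\ge\epsilon$,
\[
|\mu K_2(j)|+|\gamma K_m(j)|=O\bigl(\eta(k/\epsilon)^L\bigr)\le2^{-L^3+O(L^2)}.
\]
Also $\alpha=r_H(w)+O(\eta k)=\rho^*+O(k^{-2})$, by Lemma~\ref{lem:r} and because $r_T-r_H=O(\lambda^k)$. Thus every increment of $\hat g$ is $\rho^*+O(k^{-2})$. As $\rho<\rho^*<1$, for large $L$ all increments of $f$ lie in $[\max(\rho,\rho^*-\zeta/k),1]$. We have a $\rho$-instance, and Lemma~\ref{lem:late} gives (ii).

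If $\Gamma=0$, then $f$ depends only on $L$. Both $g$ and $\hat g$ are then concave, and the increment of $f$ drops at $j_0$, which gives (iv). All the numbers above are rational, of bit length polynomial in $L$, and are computed by the displayed formulas and recursions in polynomial time.

\emph{Step 5: the value.}
On the event~\eqref{eq:typical}, slot 1 pays $\hat g(N_1)$ plus a constant, and slots $2$ to $H$ pay $g(N_t)$. The functions $f,g,\hat g$ are $O(k)$, and for $T=\infty$ the slots after $H$ contribute $O(k\beta^k)$. Adding~\eqref{eq:later} and~\eqref{eq:first}, and using $s_As_B=\epsilon^2\Phi(A)$, we get
\[
Q(A)\doteq\sigma\epsilon^2\bigl(\Phi(A)+\Gamma\cdot\mathbf 1\{A=[m]\}\bigr).
\]
Here $C'=\sigma\epsilon^2\ge2^{-O(L^3)}$, while the error is at most $2^{-\Omega(L^6)}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:greedy}. For the other parts, take an instance of \textsc{Partition} with $m\ge2$ and apply Lemma~\ref{lem:encode} with $L=\max(m,\lceil\log_2\Sigma\rceil)+O(1)$. By (i) and (ii), the optimal value is $\max_AQ(A)$ and the greedy value is $Q([m])$.

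For (c), take $\Gamma=0$. Since $\Phi$ is integer valued, (iii) shows that the item set of any optimal first action maximizes $\Phi$. It therefore solves \textsc{Partition} whenever a solution exists.

For (b), take $\Gamma=\Sigma^2/4-1/2$ and note that $\Phi([m])=0$. Up to an error smaller than $1/4$, the normalized value $(Q(A)-C)/C'$ is $\Sigma^2/4$ for a solution $A$, is $\Sigma^2/4-1/2$ for $A=[m]$, and is at most $\Sigma^2/4-1$ for every other set. Hence the greedy policy is optimal if and only if there is no solution.

It remains to prove membership in coNP for finite $T$. The channels are interchangeable, and the next sorted belief vector is determined by the current one, the sensed positions and $N_t$. So some optimal policy chooses positions in the sorted vector as a function of $(N_1,\dots,N_{t-1})$. Such a policy is a tree with at most $T(k+1)^{T}$ nodes. The law of $N_t$ at each node is computable by convolution, so the values of this policy and of the greedy policy can be computed exactly in polynomial time. A better tree certifies that the greedy policy is not optimal.
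\end{proof}

As $n-k$ grows, condition~\eqref{eq:lwc} becomes $\beta\le\rho$. Among conditions on $\beta$ and $\rho$ alone, this is exactly the boundary of tractability.

\begin{corollary}
Fix $\beta$, $\rho$ and $T$. If $\beta\le\rho$, the greedy policy is optimal on all $\rho$-instances for every channel law. If $\beta>\rho$, there is a channel law for which the hardness conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
By~\eqref{eq:sandwich}, $\rho^*<\beta$ always, and $\rho^*\to\beta$ as $p_{11}\to1$ and $p_{01}\to0$.
\end{proof}

For $\rho\ge\rho^*$ the optimal value is $W_T$ of the sorted beliefs, so it has at most $n$ affine pieces as a function of one belief. This structure breaks down immediately below $\rho^*$.

\begin{corollary}
Let $T<\infty$ and $\rho<\rho^*$. For infinitely many $n$ there is a $\rho$-instance with concave $f$ in which varying a single initial belief forces $2^{\Omega(n^{1/6})}$ different optimal first actions. As a function of that belief, the optimal value has $2^{\Omega(n^{1/6})}$ affine pieces.
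\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:encode} with $\Gamma=0$, $m=L$ and $a_i=2^{i-1}$ for $i<L$, so that $n=L+TL^6$. Let $a_L$ range over the $2^{L-2}$ positive odd numbers below $2^{L-1}$. By (iv), only the belief of item $L$ changes. Each of these \textsc{Partition} instances has a solution, given by the binary expansion of $\Sigma/2$. So the item set of an optimal first action is a solution. The side not containing item $L$ has sum $(2^{L-1}-1+a_L)/2$, which determines $a_L$. Hence no first action is optimal for two of the values.

The optimal value is a maximum of finitely many affine functions of the belief, one for each deterministic rule mapping observations to actions. A rule that is optimal at an interior point of an affine piece is optimal on the whole piece. So no piece contains three of our $2^{L-2}$ points.
\end{proof}

\section{Applications in Cognitive Radio Networks}
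\label{sec:app}
\subsection{Application 1: Finding an Idle Channel}
A secondary user earns one unit if at least one sensed channel is idle, so that $F=1-\prod_i(1-\omega_i)$~\cite{WC11,LWC11,LLA13}. Theorem~\ref{thm:main} does not cover this case, since the reward can no longer be designed. The beliefs alone turn out to be enough.

\begin{theorem}
\label{thm:or}
Let $f(j)=\min(j,1)$, $p_{11}=19/20$ and $p_{01}=9/20$. For every fixed $\beta$ and $T$, finding an optimal first action, given $k$ and the initial beliefs, is NP-hard.
\end{theorem}
\begin{proof}
We minimize the cost $\sum_t\beta^{t-1}\Pr(N_t=0)$, and describe a channel by its probability $y=1-\omega$ of being bad. After one slot, $y$ becomes $1/20$ if the channel was sensed good, $11/20$ if it was sensed bad, and $\bar\tau(y)=1/20+y/2$ if it was not sensed.

Take an instance of \textsc{Partition} and a sufficiently large $L\ge\max(m,\log_2\Sigma)$. Put $k=L^2$, $\epsilon=2^{-4L}$ and $\nu=\epsilon\Sigma$, so that $\nu^3\le2^{-L}\epsilon^2$. Let $H=T$ if $T$ is finite and $H=k^2$ otherwise. We use
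\begin{itemize}
\item $k-m$ \emph{strong} channels with values $y\in[1/20,2/35]$, chosen in Step 2;
\item $m$ \emph{neutral} channels with $y=1/5$;
\item $m$ \emph{items} with $y_i=(1+\epsilon a_i)/5$;
\item $kH$ \emph{background} channels with $y=1/4$.
\end{itemize}
Call a first action $U$ \emph{regular} if it contains all strong channels and no background channel. Every $A\subseteq[m]$ is the item set of a regular action. Let $U_0$ consist of the strong and neutral channels.

\emph{Step 1: the first two slots.}
The cost of slot 1 is $C_1(U)=\prod_{i\in U}y_i$. In slot 2, each channel outside $U$ has bad probability at most $\bar\tau(1/4)=7/40$, and at least $k$ of them attain this value. So, given $N_1=j$, every choice in slot 2 fails with probability at least
\begin{equation}
\label{eq:orlower}
\Bigl(\frac1{20}\Bigr)^j\Bigl(\frac7{40}\Bigr)^{k-j}\prod_{i\notin U}\frac{40}{7}\bar\tau(y_i).
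\end{equation}
The greedy choice attains~\eqref{eq:orlower} if at most $k-j$ non-background channels lie outside $U$. The mean of~\eqref{eq:orlower} is
\[
C_2(U)=\prod_{i\in U}\Bigl(\frac1{20}+\frac{y_i}8\Bigr)\prod_{i\notin U}\frac{40}7\bar\tau(y_i).
\]
Every policy starting with $U$ thus costs at least $C_1(U)+\beta C_2(U)$.

\emph{Step 2: the strong channels.}
We arrange that $\beta C_2(U_0)=(3+2\nu)C_1(U_0)$. With $R(y)=1/(20y)+1/8$, this says that the product of $R(y_i)$ over the strong channels must equal
\[
R^*=\frac{3+2\nu}{\beta}\Bigl(\frac83\Bigr)^m\prod_{\text{items }i}\frac{7}{40\,\bar\tau(y_i)}\ \in\ [1,2^{O(L)}].
\]
We have $R(1/20)=9/8$ and $R(2/35)=1$. Choose the integer $l=O(L)$ with $(9/8)^l\le R^*<(9/8)^{l+1}$. Give $l$ strong channels the value $1/20$, give one the rational value $y$ with $R(y)=R^*(8/9)^l$, and give the rest the value $2/35$. Then
\[
Z:=C_1(U_0)\ge(2/35)^k\,2^{-O(L)}.
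\]

\emph{Step 3: the bound is nearly attained by regular actions.}
Let $U$ be regular and followed by the greedy policy. Exactly $m$ non-background channels lie outside $U$. So~\eqref{eq:orlower} is attained unless $N_1>k-m$, and in that case slot 2 fails with probability at most $20^{m-k}$.

For the later slots, let $b_t=\bar\tau^{t-1}(1/4)\ge1/20$. In slot $t+1\le H$ the policy keeps the good channels and fills the other places with channels of bad probability at most $b_{t+1}$, since fresh background channels remain. By induction, $k-N_t$ is stochastically dominated by a sum of $k$ independent Bernoulli variables whose means start at $(y_i)_{i\in U}$ and evolve by
\[
y\mapsto1/20+(b_{t+1}-1/20)\,y.
\]
The coefficient of $y$ is $1/8$ for $t=1$ and at most $7/80$ afterwards. The $k-m$ means that start from strong channels are therefore at most $2/35$ in slot 2 and at most $11/200$ in slots $3$ to $H$. Hence $\Pr(N_t=0)\le(11/200)^{k-m}$ for $3\le t\le H$. For $T=\infty$, the slots after $H$ cost $O(\beta^{k^2})$.

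Both $1/20$ and $11/200$ are smaller than $2/35$. The total cost is thus at most
\[
C_1(U)+\beta C_2(U)+Z\,2^{-\Omega(L^2)},
\]
and the last term is $o(Z\epsilon^2)$.

\emph{Step 4: comparing the actions.}
Put $X=C_1(U)/C_1(U_0)$ and $Y=C_2(U)/C_2(U_0)$, so that
\[
C_1(U)+\beta C_2(U)=Z\bigl(X+(3+2\nu)Y\bigr).
\]
With $x_i=5y_i$, the quantities $C_1(U)$ and $C_2(U)$ are proportional to $\prod_{i\in U}x_i$ and $\prod_{i\in U}\frac{2+x_i}{1+2x_i}$, with factors independent of $U$. Hence
\[
XY^3=\frac{\prod_{i\in U\setminus U_0}\psi(x_i)}{\prod_{i\in U_0\setminus U}\psi(x_i)},\qquad
\psi(x)=x\Bigl(\frac{2+x}{1+2x}\Bigr)^3.
\]
We have $\psi(1)=1$ and
\[
(\ln\psi)'(x)=\frac{2(1-x)^2}{x(2+x)(1+2x)}.
\]
So $\psi$ is strictly increasing, and $\ln\psi(x)=O(|x-1|^3)$ near $1$.

Channels in $U_0$ have $x_i\le1$, and all others have $x_i\ge1$. If $U$ is not regular, it includes a channel with $x_i=5/4$ or omits one with $x_i\le2/7$. Then $XY^3\ge\min\{\psi(5/4),1/\psi(2/7)\}>1$. By the inequality of arithmetic and geometric means,
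\[
X+(3+2\nu)Y\ge4(XY^3)^{1/4}\ge4+c
\]
for an absolute constant $c>0$.

If $U$ is regular with item set $A$, then $X=e^\xi$ with $\xi=\epsilon a(A)+O(\nu^2)$, and $Y=e^{-\xi/3}(1+O(\nu^3))$. Expanding to second order,
\[
X+(3+2\nu)Y=4+2\nu-\tfrac23\xi(\nu-\xi)+O(\nu^3)=4+2\nu-\tfrac23\epsilon^2\Phi(A)+o(\epsilon^2).
\]
By Steps 1 and 3, for large $L$ every optimal first action is regular and its item set maximizes $\Phi$. By~\eqref{eq:phi}, this decides \textsc{Partition}.
\end{proof}

\subsection{Application 2: Nearly Linear Throughput}
A user who transmits on every idle sensed channel has a linear reward, and the greedy policy is optimal~\cite{AL09}. Suppose now that each additional channel adds between $\rho$ and $1$ units of throughput. Take $\beta=1$, $p_{11}=0.999$, $p_{01}=0.001$ and any finite $T\ge2$. By~\eqref{eq:sandwich}, $0.997<\rho^*<0.999$. For $\rho=0.999$ the greedy policy is always optimal. For $\rho=0.997$ it is coNP-complete to tell whether it is optimal, and NP-hard to act optimally.

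\section{Conclusion}
\label{sec:conclusion}
For identical, positively correlated channels with a standard reward, a bound on the slope ratio either makes the greedy policy optimal or leaves a problem that is NP-hard. In the second case, even recognizing the instances on which the greedy policy is optimal is coNP-hard. These results concern exact optimality, as do the conditions they delimit. The reductions use growing $k$, unequal initial beliefs and exponentially small differences in value, so they do not rule out good approximations. We have not determined the complexity for stationary initial beliefs, for the infinite-horizon average reward, or for the product reward in the third application of~\cite{LWC11}.

\appendices
\section{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}
As in~\cite{AL09,LWC11}, we prove the exchange inequality jointly with a bound on the gain from moving one channel to the back of the list. The refinement is that we track the bound $\theta$ on the waiting channels, through~\eqref{eq:key} below.

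For lists $\bu,\bv$ of total length $n-1$, put
\[
M_h(\bu,\bv;y)=W_h(\bu,\bv,y)-W_h(\bu,y,\bv).
\]
Call $(\bu,\bv)$ a $\theta$-pair if $\bu$ has at most $k$ entries, all in $[0,1]$, and the entries of $\bv$ lie in $[0,\theta]$. We show by induction on finite $h$, for all $\theta$ satisfying the hypotheses of the lemma, that its conclusions hold and that
\begin{equation}
\label{eq:rotation}
M_h(\bu,\bv;0)\le\theta+(1-\theta)r_h(\theta)\quad\text{for every $\theta$-pair}.
\end{equation}
The case $h=\infty$ then follows by taking limits.

By the symmetry of $W_h$, we have $D_h^i=0$ for $i<k$. For the same reason, in~\eqref{eq:rotation} we may move leading entries of $\bv$ to $\bu$ and assume that $\bu$ has length $k-1$ or $k$.

For $h=1$, $D_1^k$ is a slope of $F$ and $D_1^i=0$ for $i>k$. Also, $M_1(\bu,\bv;0)$ is either $0$ or $v_1$ times a slope of $F$. All claims follow.

Let $h\ge2$ and $\theta'=\tau(\theta)\in[\bar\omega,\theta]$. By Lemma~\ref{lem:r}, $r_{h-1}(\theta')\le r_h(\theta)$, so the induction hypothesis applies to $h-1$ and $\theta'$. For a $\theta'$-pair, moving $y$ to the back one place at a time and using~\eqref{eq:swap} gives
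\[
M_{h-1}(\bu,\bv;y)=\sum_l(v_l-y)\Delta_l,
\]
where the $\Delta_l$ are nonnegative and do not depend on $y$. Since $v_l-p_{01}\le v_l(1-p_{01}/\theta')$, we obtain from~\eqref{eq:rotation} and~\eqref{eq:rrec}
\begin{equation}
\label{eq:key}
\beta M_{h-1}(\bu,\bv;p_{01})\le\beta\Bigl(1-\frac{p_{01}}{\theta'}\Bigr)M_{h-1}(\bu,\bv;0)\le r_h(\theta).
\end{equation}
We now expand by~\eqref{eq:W} in four cases.

\emph{Case 1: $D_h^i$ with $i>k$.} The immediate rewards agree. The two next lists differ only by an adjacent pair, $(p_{11},p_{01})$ against $(p_{01},p_{11})$, and their other entries after position $k$ are at most $\theta'$. So $D_h^i\ge0$ by induction.

\emph{Case 2: $D_h^k$.} Let $J$ count the good channels among the first $k-1$, and put $\bv'=(\tau(z_{k+2},\dots,z_n),p_{01}[k-1-J])$. Then
\[
D_h^k(z)=F(z_1,\dots,z_{k-1},1)-F(z_1,\dots,z_{k-1},0)-\beta\,\E M_{h-1}(p_{11}[J+1],\bv';p_{01}).
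\]
By~\eqref{eq:key}, this is at least $F'_{min}-r_h(\theta)\ge0$.

\emph{Case 3: $\bu$ has length $k$.} Both lists sense $\bu$. If $N$ of these channels are good, put $\bv'=(\tau(\bv),p_{01}[k-N])$. By~\eqref{eq:key},
\[
M_h(\bu,\bv;0)=\beta\,\E M_{h-1}(p_{11}[N],\bv';p_{01})\le r_h(\theta).
\]
This implies~\eqref{eq:rotation} because $r_h(\theta)\le1$.

\emph{Case 4: $\bu$ has length $k-1$.} Write $\bv=(v_1,\tilde\bv)$, and recall that $M_h$ is affine in $v_1$. At $v_1=1$, the lists $(\bu,1,\tilde\bv,0)$ and $(\bu,0,1,\tilde\bv)$ lead to the same next list, so $M_h$ is a slope of $F$ and is at most $1$. At $v_1=0$, it equals $M_h((\bu,0),\tilde\bv;0)$, which is at most $r_h(\theta)$ by Case 3. Therefore
\[
M_h(\bu,\bv;0)\le v_1+(1-v_1)r_h(\theta)\le\theta+(1-\theta)r_h(\theta).
\]
This completes the induction.\hfill$\square$

\end{document}
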